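# Noise averaging restores replica symmetry in nonconvex sparse regression with Gaussian design and bounded coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalised least squares with a Gaussian design and Gaussian noise when the numbers of samples and variables are proportional. For nonconvex penalties, the replica symmetric (RS) theory and the associated approximate cross-validation formula are confined to the stable side of the de Almeida–Thouless (AT) line. We show that both are recovered, in every phase, by averaging the global minimiser over small Gaussian perturbations of the response. Throughout, the coefficient vector lies in a bounded set and the noise variance is drawn from an arbitrarily short interval. There are three results. First, take an i.i.d. design and a separable sparsity penalty on a box, such as SCAD, MCP or $\ell_0$. For a suitable vanishing perturbation strength, the averaged estimator obeys the RS equations and the AT inequality, with an effective monotone denoiser in place of the proximal map. Second, in the same setting, suppose that the RS equations of the original penalty have no stable solution on the noise interval. Then averaging lowers the expected mean square error by an amount that stays positive as the perturbation vanishes. Third, for any penalty and any design covariance, the averaged estimator satisfies the generalised cross-validation identity. An explicit correction extends this identity to the minimiser itself, up to an error of the order of the perturbation variance.

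## 1. Introduction

Nonconvex penalties such as SCAD [2] and MCP [3] remove much of the bias of the LASSO, at the price of an estimator that may jump when the data change slightly. Obuchi and Sakata [1] analysed this trade-off by the replica method. They located the AT line [4], beyond which replica symmetry breaking (RSB) occurs. They also derived an approximate cross-validation (CV) formula and found numerically that it fails beyond that line. In their phase diagrams the best reconstruction lay in the RS phase, but they noted that an RS calculation cannot exclude a better estimator in the RSB phase.

Two questions follow. Can RSB be statistically useful? And what replaces the CV formula when it occurs?

The rigorous results closest to these questions assume convexity or stability. Vilucchio et al. [5] prove the RS formula for nonconvex models under a Lipschitz proximal map and the AT condition. Liu, Adhikari and Pandit [6] allow discontinuous proximal maps, but their theorem describes message passing iterates rather than global minimisers. Generalised CV, approximate leave-one-out CV and Gaussian debiasing are established for convex penalties [7, 8, 9].

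We approach both questions through Breiman's proposal to stabilise an estimator by perturbing the data and averaging [10, 11]. Averaging is known to give algorithmic stability without assumptions [12]. In the proportional regime, the exact risk of subsample averages and a corrected generalised CV are known for convex penalties [13, 14]. Here we treat nonconvex penalties, with no assumption on the phase.

Our results hold for Gaussian data, bounded coefficients and a noise variance drawn from an interval.

1. For separable sparsity penalties and an i.i.d. design, averaging over a suitable vanishing perturbation yields an estimator that is RS and satisfies the AT inequality, for an effective penalty (Theorem 1).
2. In that setting, if the original penalty has no stable RS solution, the averaged estimator is strictly better than the minimiser, however weak the perturbation (Theorem 2). So a minimiser in the RSB phase is always beaten by an RS estimator.
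3. For arbitrary penalties and covariances, generalised CV is asymptotically exact for the averaged estimator. A corrected formula applies to the minimiser, with an error that vanishes with the perturbation (Theorem 3).

The first two results give a version of the principle proposed in [1], that the best estimators are replica symmetric. They enlarge the class of estimators, and do not decide the question within the SCAD family itself.

Several ideas come from spin-glass theory. Barycentres of near-optimal states are expected to solve TAP-type equations, which is proved for mixed $p$-spin models in [15]. The link between noise sensitivity and small energy fluctuations is developed in [16]. The AT condition arises as the slope of a two-replica map in [17], and a similar map is used in [13]. Our proofs use neither a Parisi formula nor ultrametricity. They rest on two measure-preserving transformations of the design: a rotation, and an exchange between two columns.

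Section 2 fixes the setting, and section 3 states the macroscopic results. Section 4 states and derives the CV formula. Section 5 proves the macroscopic results, and section 6 concludes.

## 2. Problem settings

The data are
$$y=Ax^0+\Delta,$$
where $A\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/M)$ entries and columns $a_i$. The signal $x^0$ is deterministic, and $M/N\to\alpha\in(0,\infty)$. The noise $\Delta\sim\mathcal N(0,\sigma^2\mathrm{Id})$ is independent of $A$.

The variance $\sigma^2$ is uniform on a fixed interval $I=[s_1,s_2]$, with $0<s_1<s_2$. This avoids exceptional noise levels such as first-order transitions. Probabilities and expectations include this choice, and no estimator uses the value of $\sigma^2$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Define
$$U(A,y)=\min_{x\in K}\Big\{\tfrac12|y-Ax|^2+J(x)\Big\},$$
and let $\hat x=\hat x(A,y)$ be any Borel choice of minimiser. The input mean square error and the prediction error on a new sample are
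$$\epsilon_x(x)=\frac{|x-x^0|^2}{2N},\qquad \mathcal R(x)=\sigma^2+\frac{|x-x^0|^2}{M}.$$
Thus $\mathcal R$ is twice the generalisation error of [1].

### 2.1. Penalties

We use two levels of generality.

**(G)** The set $K\subset\mathbb R^N$ is compact and nonempty, and $J:K\to\mathbb R$ is lower semicontinuous. For a constant $R$, we have $|x-x^0|^2\le R^2M$ on $K$. Otherwise $K$ and $J$ may depend arbitrarily on $N$.

**(S)** We have $K=[-L,L]^N$ and $J(x)=\sum_iJ(x_i)$, for a fixed lower semicontinuous $J:[-L,L]\to[0,\infty)$. This function vanishes only at $0$, is nonincreasing on $[-L,0]$, and is nondecreasing on $[0,L]$. The empirical law of $x^0$ converges, together with its second moment, to the law of a random variable $X$.

Condition (S) implies (G). It covers SCAD, MCP, $\ell_q$ and $\ell_0$ with any fixed bound $L$. It also covers almost every realisation of the Bernoulli–Gaussian signal of [1].

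### 2.2. The averaged estimator

Fix $t\in(0,1]$. Let $\xi\sim\mathcal N(0,\mathrm{Id}_M)$ be independent of the data, and let $\langle\cdot\rangle$ denote the average over $\xi$. Put
$$x_\xi=\hat x(A,y+\sqrt t\,\xi),\qquad e_\xi=y+\sqrt t\,\xi-Ax_\xi,\qquad \kappa_\xi=\frac{\xi\cdot e_\xi}{M\sqrt t}.$$
The averaged estimator, its residual and two derived quantities are
$$\bar x=\langle x_\xi\rangle,\qquad \bar e=\langle e_\xi\rangle=y-A\bar x,\qquad \bar\kappa=\langle\kappa_\xi\rangle,\qquad w=\bar x+\frac{A^\top\bar e}{\bar\kappa}.$$
We set $w=\bar x$ if $\bar\kappa=0$. All four are functions of the observed data.

The number $M(1-\bar\kappa)$ is the trace of $\partial(A\bar x)/\partial y$. It is the number of degrees of freedom estimated by Breiman's little bootstrap, and it includes the contribution of jumps of the minimiser [18].

## 3. Macroscopic analysis

Condition (S) is assumed in this section.

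### 3.1. Equations of state and stability condition

Let $Z\sim\mathcal N(0,1)$ be independent of $X$. A *stable state* at noise variance $s$ consists of numbers $\kappa,\tau>0$ and a nondecreasing, locally absolutely continuous function $\eta:\mathbb R\to[-L,L]$. With $W=X+\tau Z$, they must satisfy
$$\tau^2=s+\frac1\alpha E\big(\eta(W)-X\big)^2,\qquad \kappa=1-\frac1\alpha E\,\eta'(W),\tag{1}$$
$$E\,\eta'(W)^2\le\alpha.\tag{2}$$
We call the state *native* if $\eta$ is a proximal map of the given penalty:
$$\eta(v)\in\mathop{\rm argmin}_{|x|\le L}\Big\{\frac\kappa2(x-v)^2+J(x)\Big\}\quad\text{for all }v.\tag{3}$$
For SCAD without the box, (1) and (3) are the equations of state of [1], with $\tilde Q=\kappa$ and $\tilde\chi=\kappa^2\tau^2$. Inequality (2) is the AT condition, with equality allowed.

Every stable state satisfies (3) for an effective penalty. It is defined on the range of $\eta$ by
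$$J_{\rm eff}(\eta(v))=\kappa\int_0^v(r-\eta(r))\,d\eta(r),$$
and is $+\infty$ elsewhere. This follows from the calculation in (16) below.

### 3.2. Restoration of replica symmetry

We measure the instability of the minimiser as follows. Let $(B_r)$ be a standard Brownian motion in $\mathbb R^M$, and let $s$ be uniform on $I$, with $A$, $B$ and $s$ independent. For $0\le r<s_1$, set
$$x^{(r)}=E\big[\hat x(A,Ax^0+B_s)\,\big|\,A,s,B_{s-r}\big],\qquad V_N(r)=\frac1N E\,|x^{(0)}-x^{(r)}|^2.$$
By the martingale property, $V_N$ is nondecreasing and
$$E|x^{(r)}-x^{(r')}|^2=N\,|V_N(r)-V_N(r')|.\tag{4}$$

Let $\mu_N$ be the empirical law of the triples $(x_i^0,w_i,\bar x_i)$. For $\kappa_*>0$, let $\mathcal S(\kappa_*)$ be the set of quadruples
$$\big(s,\ \kappa,\ \tau^2,\ \mathrm{Law}(X,W,\eta(W))\big)$$
arising from stable states with $s\in I$ and $\kappa\ge\kappa_*$. Laws are compared in the bounded Lipschitz metric.

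**Theorem 1.** *Assume (S). There are $\kappa_*>0$ and a deterministic sequence $t_N\to0$ such that, with $t=t_N$,*
$$\mathrm{dist}\Big(\big(\sigma^2,\bar\kappa,\mathcal R(\bar x),\mu_N\big),\ \mathcal S(\kappa_*)\Big)\to0\quad\text{in probability}.$$
*Along any subsequence on which $V_N$ converges pointwise, every sequence $t_N$ that tends to zero slowly enough has this property.*

In other words, $w$ behaves as the signal plus Gaussian noise of variance $\mathcal R(\bar x)$, and $\bar x$ is obtained from $w$ by one scalar function. This holds even for best subset selection, whose own proximal map is discontinuous. We do not assert that the state is unique or deterministic.

### 3.3. Gain in the broken phase

**Theorem 2.** *Assume (S). There is a constant $C$ such that, for $0<t<\min(1,s_1)$ and large $N$,*
$$\Big|E\epsilon_x(\hat x)-E\epsilon_x(\bar x)-\tfrac12V_N(t)\Big|\le Ct.$$
*Suppose in addition that there is no native stable state at any $s\in I$. Then there is $c>0$ such that, for every fixed $t$ in this range,*
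$$\liminf_{N\to\infty}\big[E\epsilon_x(\hat x)-E\epsilon_x(\bar x)\big]\ge c-Ct.$$
*For the sequence $t_N$ of Theorem 1, the same lower limit is at least $c$.*

The additional hypothesis says that every solution of the RS equations, with the box, has a discontinuous proximal map or violates the AT condition.

It holds for all $\alpha$, $I$ and signal laws whenever $J(x)+x^2/2$ is not convex on $(-L,L)$. Indeed, a continuous solution of (3) takes every value in $(-L,L)$. This makes $J(x)+\kappa x^2/2$ convex there, and $\kappa\le1$ by (1). The examples include $\ell_0$, $\ell_q$ with $q<1$, and SCAD with switching parameter $a<2$ and $L>\lambda$.

## 4. Approximate formula for cross-validation

An *approximate minimiser* is a Borel function $x^\sharp(A,y)\in K$ whose excess energy
$$\delta=\tfrac12|y-Ax^\sharp|^2+J(x^\sharp)-U(A,y)$$
satisfies $E\delta=o(M)$. The minimiser $\hat x$ is an example.

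**Theorem 3.** *Assume (G), fix $t\in(0,1]$, and let $N\to\infty$.*

*(a) The averaged estimator satisfies*
$$E\Big|\bar\kappa^2\,\mathcal R(\bar x)-\frac{|y-A\bar x|^2}{M}\Big|\to0.$$

*(b) There is a constant $C$, depending only on $\alpha$, $I$ and $R$, such that every approximate minimiser satisfies*
$$\limsup_{N\to\infty}E\bigg|\bar\kappa^2\Big(\mathcal R(x^\sharp)-\frac{|x^\sharp-\bar x|^2}{M}\Big)-\frac{|y-Ax^\sharp|^2-|A(x^\sharp-\bar x)|^2}{M}\bigg|\le Ct.$$

*(c) Under (S), $|\bar\kappa|$ exceeds a positive constant independent of $t$, with probability tending to one. For any index $i=i(N)$ with $x_i^0$ bounded,*
$$\frac{\bar\kappa(\bar x_i-x_i^0)+a_i\cdot\bar e}{|\bar e|/\sqrt M}\to\mathcal N(0,1)\quad\text{in distribution}.$$

Parts (a) and (b) extend to rows with law $\mathcal N(0,\Sigma/M)$, for any $\Sigma\succ0$. Replace $x$ by $\Sigma^{1/2}x$, so that norms of coefficient vectors, including the one in (G), become $\Sigma$-norms. The estimate in (a) does not require knowledge of $\Sigma$.

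When $\bar\kappa$ is bounded away from zero and $t$ is small, part (b) reads
$$\mathcal R(\hat x)\approx\frac{|y-A\hat x|^2-|A(\hat x-\bar x)|^2}{M\bar\kappa^2}+\frac{|\hat x-\bar x|^2}{M}.\tag{5}$$
If the minimiser is insensitive to the perturbation, the two terms containing $\hat x-\bar x$ vanish and (5) is generalised CV. In the RSB phase they supply the missing correction. The average $\bar x$ can be estimated from $n$ refits with mean square error at most $R^2M/n$, so the number of refits need not grow with $M$. Part (c) gives confidence intervals in every phase.

### 4.1. Preliminaries

We write $Y\simeq Y'$ if $E|Y-Y'|\to0$, uniformly for $t$ in compact subsets of $(0,1]$. Constants $C$ do not depend on $N$ or $t$. Put $u_\xi=x^0-x_\xi$ and $\bar u=\langle u_\xi\rangle$.

Since $e_\xi=\Delta+\sqrt t\,\xi+Au_\xi$, the quantities $\|A\|$ and $|e_\xi|/\sqrt M$ have bounded moments of every order, uniformly in $t$ and $\sigma^2$. So does $\kappa_\xi$ when $t$ is bounded away from zero. By Hölder's inequality, the relations $\simeq$ below may therefore be multiplied together.

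Let $x\in K$ have residual $e$ and excess energy $\delta$. Using $x$ as a competitor for perturbed data gives
$$U(A+G,y+d)\le U(A,y)+\delta+e\cdot(d-Gx)+\tfrac12|d-Gx|^2.\tag{6}$$
Thus $U$ is locally Lipschitz, and $|y|^2/2-U$ is convex in $y$. Regarded as a function of $(A,\Delta)$, it has gradients $e\,(x^0-\hat x)^\top$ and $e$ almost everywhere, where $e$ is the residual of $\hat x$.

We use three standard Gaussian inequalities. Let $g$ have i.i.d. $\mathcal N(0,1/M)$ entries, let $g'$ be a copy with correlation $\rho\in[0,1]$, and let $F$ be in the Gaussian Sobolev space. Then
$$E|F-EF|^2\le\frac{E\|\nabla F\|_{\rm F}^2}{M},\qquad E|F(g)-F(g')|^2\le2(1-\rho)\frac{E\|\nabla F\|_{\rm F}^2}{M}.\tag{7}$$
If $F$ takes values in the same space as $g$, the second-order Stein inequality [19] gives
$$E\Big(g\cdot F-\frac{\operatorname{div}F}{M}\Big)^2\le\frac{E|F|^2}{M}+\frac{E\|\nabla F\|_{\rm F}^2}{M^2}.\tag{8}$$
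The Poincaré inequality in (7), applied to $A$ and $\Delta$, shows that at any fixed noise variance in a compact range,
$$\operatorname{Var}U\le CM.\tag{9}$$

Let $k(s)=E[\Delta\cdot e]/(sM)$, computed for the exact minimiser at fixed noise variance $s$. Write $k_0=k(\sigma^2)$ and $k_t=k(\sigma^2+t)$.

A *replica* is a fit $x^1$ to data $(A,Ax^0+\Delta^1)$, with $u^1=x^0-x^1$ and $e^1=\Delta^1+Au^1$, of one of two types:

- $\Delta^1$ has variance $s^1=\sigma^2$, and $x^1$ is an approximate minimiser;
- $\Delta^1$ has variance $s^1=\sigma^2+t$, and $x^1$ is the exact minimiser.

Given $\sigma^2$, all noise vectors are centred, jointly Gaussian, i.i.d. across samples and independent of $A$.

**Lemma 1.** *The function $k$ is bounded on $[s_1,s_2+1]$, uniformly in $N$, and $E|k_t-k_0|\le Ct$. Let $n$ be a noise vector whose entries have bounded variance and covariance $\gamma$ with those of $\Delta^1$. Then*
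$$n\cdot e^1/M\simeq\gamma\,k(s^1).$$
*In particular, $\kappa_\xi\simeq k_t$ and $\bar\kappa\simeq k_t$.*

*Proof.* Write the noise as $\varsigma g$, with $g$ standard Gaussian. The function
$$\varphi(\varsigma)=\frac1M\Big[U(A,Ax^0+\varsigma g)-\frac{\varsigma^2|g|^2}{2}\Big]$$
is a minimum of affine functions, hence concave. Its mean has the supergradient $m(\varsigma)=\varsigma(k(\varsigma^2)-1)$, which is nonincreasing and locally bounded. So $k$ has uniformly bounded variation on $[s_1,s_2+1]$, and the first assertions follow.

Put $D=g\cdot Au^1/M$ and $\varsigma=\sqrt{s^1}$. By (6),
$$\varphi(\varsigma\pm\theta)\le\varphi(\varsigma)\pm\theta D+\delta/M.$$
Together with (9), this gives, at fixed $\varsigma$,
$$E|D-m(\varsigma)|\le m(\varsigma-\theta)-m(\varsigma+\theta)+\frac{CM^{-1/2}+E\delta/M}{\theta}.$$
The first difference has average $O(\theta)$ over $\varsigma$. Let $M\to\infty$ and then $\theta\to0$. We obtain $\Delta^1\cdot e^1/M\simeq s^1k(s^1)$.

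Finally, $n-(\gamma/s^1)\Delta^1$ is independent of $(A,\Delta^1)$ given $\sigma^2$. Its inner product with $e^1$ is therefore $O(\sqrt M)$ in $L^2$. For $\kappa_\xi$, take $\Delta^1=\Delta+\sqrt t\,\xi$ and $n=\xi/\sqrt t$. ∎

Let $E_i$ denote the average over $a_i$, with the noise and the other columns fixed. Define the cavity fields and the reaction term by
$$z_i=a_i\cdot E_i\bar e,\qquad h=\langle\kappa_\xi u_\xi\rangle,$$
and put $\beta_i=E\langle|e_\xi|^2u_{\xi,i}^2\rangle/(tM)$. Then $\sum_i\beta_i\le CM/t$. By Lemma 1, $|h-k_t\bar u|/\sqrt M\simeq0$.

**Lemma 2.** *We have*
$$E|\bar e-E_i\bar e|^2\le\beta_i,\qquad E(a_i\cdot\bar e-h_i-z_i)^2\le2\beta_i/M.\tag{10}$$
*Let $A'$ be a copy of $A$ with correlation $\rho=\sqrt{1-\varepsilon^2}$. Let primes denote quantities computed from $A'$ and the same $\Delta$. Then*
$$E|\bar e'-\bar e|+E|h'-h|\le C(\varepsilon\sqrt M+1)/\sqrt t.\tag{11}$$

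*Proof.* Gaussian integration by parts gives $\bar e=t^{-1/2}\langle\xi\,U(A,y+\sqrt t\xi)\rangle$. Differentiating at fixed $\Delta$,
$$\frac{\partial\bar e_\nu}{\partial A_{\mu i}}=t^{-1/2}\langle\xi_\nu\,e_{\xi,\mu}\,u_{\xi,i}\rangle.$$
The variables $\xi_\nu$ are orthonormal, so Bessel's inequality applies. We get
$$\|\nabla_{a_i}\bar e\|_{\rm F}^2\le\frac{\langle|e_\xi|^2u_{\xi,i}^2\rangle}{t},\qquad \frac1M\operatorname{div}_{a_i}\bar e=h_i.\tag{12}$$
Applying (7) and (8) to $\bar e-E_i\bar e$ proves (10).

By (7) and (12), $E|\bar e'-\bar e|^2\le C\varepsilon^2M/t$. Hence $E|A'^\top\bar e'-A^\top\bar e|\le C\varepsilon\sqrt{M/t}$.

The vectors $E_i\bar e$ and $(E_i\bar e)'$ are independent of $(a_i,a_i')$. Their difference is a conditional expectation of $\bar e-\bar e'$. It follows that $E(z_i-z_i')^2\le C\varepsilon^2/t$.

By (10), $E|A^\top\bar e-z-h|^2\le C/t$, and the same holds with primes. Combining these bounds proves (11). ∎

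### 4.2. Derivation

The following identity relates an overlap of residuals to an overlap of coefficients.

**Lemma 3.** *Consider a replica whose noise $\Delta^1$ is independent of $\xi$ and has covariance $\gamma$ per entry with $\Delta$. Then*
$$\frac{e^1\cdot\bar e}{M}\simeq k(s^1)\,k_t\Big(\gamma+\frac{u^1\cdot\bar u}{M}\Big).$$

*Proof. Step 1: a rotation.* Fix $\varepsilon\in(0,1)$. Write $A=\rho A'+\varepsilon G$, where $A'$ and $G$ are independent copies of $A$. Define
$$\Omega=\frac{\bar e'(\Delta^1)^\top-\Delta^1(\bar e')^\top}{M},\qquad A_\theta=\rho A'+\varepsilon\exp(\theta\Omega)\,G.$$
The matrix $\Omega$ is antisymmetric and does not depend on $G$. Therefore $(A_\theta,\Delta^1)$ has the same law as $(A,\Delta^1)$. By (9), the energies $U_\theta=U(A_\theta,A_\theta x^0+\Delta^1)$ satisfy
$$E|U_\theta-U_0|\le C\sqrt M.$$

Apply (6) at $\pm\theta$, using $\|\exp(\theta\Omega)-\mathrm{Id}-\theta\Omega\|\le\theta^2\|\Omega\|^2/2$. This gives
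$$\varepsilon\theta\,E|e^1\cdot\Omega Gu^1|\le E\delta+C\theta^2M+C\sqrt M.$$
Divide by $\theta M$, let $M\to\infty$, and then let $\theta\to0$. We obtain
$$\frac{(e^1\cdot\bar e')(\Delta^1\cdot Gu^1)}{M^2}\simeq\frac{(e^1\cdot\Delta^1)(\bar e'\cdot Gu^1)}{M^2}.\tag{13}$$

*Step 2: elimination of $G$.* Put $G'=\varepsilon A'-\rho G$. This matrix is independent of $(A,\Delta,\Delta^1)$, hence of $u^1$, and
$$A'=\rho A+\varepsilon G',\qquad G=\varepsilon A-\rho G'.$$
Therefore $\Delta^1\cdot G'u^1/M\simeq0$.

Next apply (8) in the variable $G'$ to the field $\bar e'(u^1)^\top$. By (12), its divergence divided by $M$ equals $\varepsilon\,u^1\cdot h'$, and the right side of (8) is at most $CM/t$. Thus
$$\bar e'\cdot G'u^1/M\simeq\varepsilon\,u^1\cdot h'/M.$$

Since $Au^1=e^1-\Delta^1$, we have found
$$\frac{\Delta^1\cdot Gu^1}{M}\simeq\varepsilon\,\frac{\Delta^1\cdot e^1-|\Delta^1|^2}{M},\qquad
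\frac{\bar e'\cdot Gu^1}{M}\simeq\varepsilon\,\frac{\bar e'\cdot e^1-\bar e'\cdot\Delta^1-\rho\,u^1\cdot h'}{M}.$$
On substitution in (13), the product $(e^1\cdot\bar e')(e^1\cdot\Delta^1)$ cancels. What remains is
$$\frac{e^1\cdot\bar e'}{M}\,\frac{|\Delta^1|^2}{M}\simeq\frac{e^1\cdot\Delta^1}{M}\,\frac{\bar e'\cdot\Delta^1+\rho\,u^1\cdot h'}{M}.$$

*Step 3: the limit.* Let $\varepsilon\to0$ after $M\to\infty$. By (11), the primes and the factor $\rho$ may be removed. We have $|\Delta^1|^2/M\simeq s^1$, and Lemma 1 gives
$$\frac{e^1\cdot\Delta^1}{M}\simeq s^1k(s^1),\qquad \frac{\bar e\cdot\Delta^1}{M}\simeq\gamma k_t,\qquad \frac{u^1\cdot h}{M}\simeq k_t\frac{u^1\cdot\bar u}{M}.$$
Dividing by $s^1$ completes the proof. ∎

*Proof of Theorem 3(a) and (b).* Take $\Delta^1=\Delta+\sqrt t\,\xi'$, with an independent $\xi'$, and average Lemma 3 over $\xi'$. This gives
$$|\bar e|^2/M\simeq k_t^2\,\mathcal R(\bar x).\tag{14}$$
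Since $\bar\kappa\simeq k_t$, part (a) follows.

For (b), take $\Delta^1=\Delta$ and $x^1=x^\sharp$, and put $P=\sigma^2+u^1\cdot\bar u/M$. Lemma 3 gives $e^1\cdot\bar e/M\simeq k_0k_tP$. We also have the identities
$$\mathcal R(x^\sharp)-\frac{|x^\sharp-\bar x|^2}{M}=2P-\mathcal R(\bar x),\qquad |e^1|^2-|A(x^\sharp-\bar x)|^2=2e^1\cdot\bar e-|\bar e|^2.$$
By (14), the expression in (b) is $\simeq2k_t(k_t-k_0)P$. Both $k_t$ and $P$ are bounded, and $E|k_t-k_0|\le Ct$. ∎

## 5. Derivation of the equations of state

From now on we assume (S), and $N$ is large.

We shall twice use a change of measure. Given $A$, shifting the mean of $y$ by a vector $v$ has a likelihood ratio with second moment $\exp(|v|^2/s)$, where $s$ is the noise variance. If $v$ is a combination of at most two columns with bounded coefficients, this second moment has bounded expectation over $A$.

### 5.1. The averaged estimator does not interpolate

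**Lemma 4.** *There is $\kappa_*>0$ such that $\Pr(|k_t|<\kappa_*)\to0$, uniformly for $t$ in compact subsets of $(0,1]$.*

*Proof.* We first show that the residual $e(y)$ of the minimiser satisfies $E|e|^2\ge cM$, uniformly over noise variances in $[s_1,s_2+1]$.

Replace $y$ by $y-\hat x_ia_i$ and set the $i$th coefficient to zero. The residual is unchanged, so
$$J(\hat x_i)\le U(A,y)-U(A,y-\hat x_ia_i)\le\int_{-L}^L|a_i\cdot e(y+ra_i)|\,dr.$$
The change of measure and the Cauchy–Schwarz inequality yield
$$\frac1N\sum_iE\,J(\hat x_i)\le C\Big(\frac{E|A^\top e|^2}{N}\Big)^{1/2}.$$
Suppose $E|e|^2/M\to0$ along a sequence. The right side then tends to zero, so $|\hat x|^2/N\to0$ in probability by (S). But then $|e|^2/M=|y|^2/M-o(1)\ge s_1-o(1)$ in probability, a contradiction.

Next, shrinking $x_\xi$ to $(1-\theta)x_\xi$ does not increase the penalty. Minimality therefore implies $e_\xi\cdot Ax_\xi\ge0$, that is, $(y+\sqrt t\xi)\cdot e_\xi\ge|e_\xi|^2$. Averaging over $\xi$ gives
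$$y\cdot\bar e+tM\bar\kappa\ge\langle|e_\xi|^2\rangle.$$
Take the expectation given $\sigma^2$, and use (14) and Lemma 1. We obtain $c\le C|k_t|+o(1)$, where the error tends to zero in $L^1$ over $\sigma^2$. ∎

*Proof of Theorem 3(c).* The first statement follows from Lemmas 1 and 4.

If $x_i^0$ is bounded, then $\beta_i\le C/t$ and $h_i\simeq\bar\kappa\bar u_i$. By (10), the numerator in (c) is $\simeq z_i$. Given everything except $a_i$, the variable $z_i$ is centred Gaussian with variance $|E_i\bar e|^2/M$. This variance is $\simeq|\bar e|^2/M$, which is bounded away from zero in probability by (14) and Lemma 4. ∎

### 5.2. Choice of the perturbation strength

By Helly's theorem, every subsequence has a further subsequence on which $V_N$ converges pointwise on $(0,s_1)$ to a nondecreasing function $V$. We work along such a subsequence until the last step of section 5.4.

Let $t=t_N\to0$ so slowly that $tM\to\infty$, that the errors in the relations $\simeq$ and in Lemma 4 still vanish, and that $V_N(t^2)\to V(0+)$. Such sequences exist by a diagonal argument, and every slower null sequence also qualifies. Monotonicity gives $V_N(t)\to V(0+)$.

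The triple $(\sigma^2+t,\Delta,\Delta+\sqrt t\xi)$ has the law of $(s,B_{s-t},B_s)$, with $s$ uniform on $I+t$. The uniform laws on $I$ and $I+t$ are within $Ct$ in total variation. We may therefore exchange them at a cost $O(t)$ in any quantity whose expectation given $s$ is bounded.

The residual may fluctuate strongly under the perturbation. The next lemma shows that no single direction carries a macroscopic part of this fluctuation.

**Lemma 5.** *Let $\Gamma=\sup_{|p|=1}\langle|p\cdot(e_\xi-\bar e)|\rangle$. Then $E\Gamma^2/M\to0$.*

*Proof.* Let
$$\varrho(\xi)=U(A,y+\sqrt t\xi)-\langle U(A,y+\sqrt t\xi)\rangle-\sqrt t\,\bar e\cdot\xi.$$
Put $e^{(r)}=Ax^0+B_{s-r}-Ax^{(r)}$. This is the gradient in $y$ of the energy smoothed at variance $r$. Itô's formula for the smoothed energy gives
$$E\varrho^2=\int_0^tE|e^{(r)}-e^{(t)}|^2\,dr.$$
The norm $\|A\|$ is bounded outside an event of exponentially small probability. By (4), the integrand is at most $CM(V_N(t)-V_N(r)+t)+o(M)$. Splitting the integral at $t^2$, we get
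$$\frac{E\varrho^2}{tM}\le C\big(V_N(t)-V_N(t^2)+t\big)+o(1)\to0.$$

We also need a one-dimensional fact. For a convex $\varphi$ of polynomial growth and a standard Gaussian $\zeta$,
$$E|\varphi'(\zeta)|\le C\,(E\varphi(\zeta)^2)^{1/2}.$$
Indeed, $E\varphi'=E[\zeta\varphi]$, and the Gaussian tail bound gives
$$E|\varphi'(\zeta)-\varphi'(0)|\le\int\Pr(\zeta>|v|)\,d\varphi'(v)\le\sqrt{\pi/2}\;E[(\zeta^2-1)\varphi].$$

Fix a unit vector $p$, and regard $\varphi=t\zeta^2/2-\varrho$ as a function of $\zeta=p\cdot\xi$. It is convex, with derivative $t\zeta-\sqrt t\,p\cdot(e_\xi-\bar e)$. Apply the one-dimensional fact and average over the other components of $\xi$. The resulting bound does not depend on $p$, so
$$\Gamma\le C\sqrt t+C\big(\langle\varrho^2\rangle/t\big)^{1/2}.$$
The lemma follows. ∎

### 5.3. Ordering of the coefficients

Define the observable field
$$b_i=a_i\cdot\bar e+\langle\kappa_\xi x_{\xi,i}\rangle.$$
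By Lemma 1, $|b-\bar\kappa\bar x-A^\top\bar e|^2/N\to0$ in probability. By (10),
$$b_i=\bar\kappa x_i^0+z_i+\text{an error with second moment at most }2\beta_i/M.\tag{15}$$
We now show that the coefficients are ordered in the same way as their fields.

**Lemma 6.** *With $v_-=\max(-v,0)$,*
$$\frac1{N^2}\sum_{i,j}E\min\Big\{1,\big((b_i-b_j)(\bar x_i-\bar x_j)\big)_-\Big\}\to0.$$

*Proof.* It suffices to prove uniform convergence over pairs $i\ne j$ with $|x_i^0|,|x_j^0|\le T$, for each fixed $T$.

Both the summand and $\Gamma$ are functions of $(A,y)$. By the change of measure, we may work in the model in which $x_i^0$ and $x_j^0$ are replaced by zero. Lemma 5 remains true in that model, uniformly over the pair, because $\Gamma/\sqrt M$ has bounded moments.

In this model $a_i$ and $a_j$ are independent of $y$ and the other columns. Condition on the latter and on $\sigma^2$. Let $p$ be the average of $\bar e$ over $(a_i,a_j)$, and put
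$$\Phi(a_i,a_j)=\langle U(A,y+\sqrt t\xi)\rangle.$$
This function is symmetric in its two arguments.

By (7) and (12), $E|\bar e-p|^2\le C/t$. By (15), the differences $b_i-a_i\cdot p$ and $b_j-a_j\cdot p$ tend to zero in $L^2$.

Next,
$$-\nabla_{a_i}\Phi=\langle e_\xi x_{\xi,i}\rangle=p\,\bar x_i+q_i,\qquad |q_i|\le L\big(|\bar e-p|+\Gamma\big),$$
and likewise for $j$. Hence $E(|q_i|^2+|q_j|^2)=o(M)$.

Let $\Pi$ be the projection onto the span of $p$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. Put $d=\Pi(a_j-a_i)$, so that $E|d|^2\le2/M$. Exchanging the components of the two columns along $p$ changes $\Phi$ to
$$\Phi^*=\Phi(a_i+d,\ a_j-d)=\Phi(\Pi a_i+\Pi^\perp a_j,\ \Pi a_j+\Pi^\perp a_i),$$
where the second equality uses symmetry.

Given $\Pi a_i$ and $\Pi a_j$, the variables $\Phi^*$ and $\Phi$ therefore have the same law. The Poincaré inequality in the remaining directions gives
$$E(\Phi^*-\Phi)^2\le\frac4M E\big(|q_i|^2+|q_j|^2\big)\to0.$$

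On the other hand, (6) averaged over $\xi$ gives
$$\Phi^*-\Phi\le(a_i\cdot p-a_j\cdot p)(\bar x_i-\bar x_j)+|d|\,(|q_i|+|q_j|)+2L^2|d|^2.$$
The left side and the last two terms tend to zero in $L^1$. So does the negative part of the first term on the right, as required. ∎

### 5.4. Proof of Theorem 1

*Step 1: a second data set.* Fix $r\in(0,s_1)$, so that eventually $t<r$. In the Brownian representation $\Delta=B_{s-t}$, let $\tilde\Delta$ be a conditionally independent copy of $\Delta$ given $(s,B_{s-r})$. Its covariance with $\Delta$ is $\sigma^2+t-r$.

Use tildes for the averaged estimator $\tilde x$, its residual $\tilde e$, and the other quantities computed from $(A,Ax^0+\tilde\Delta)$. By (4),
$$\limsup_N\frac{E|\bar x-\tilde x|^2}{N}\le2\omega(r),\qquad \limsup_N\frac{E|\bar e-\tilde e|^2}{M}\le C(\omega(r)+r),$$
where $\omega(r)=V(r)-V(0+)$ tends to zero as $r\to0$.

*Step 2: the fields are Gaussian.* Let $\psi$ be bounded and Lipschitz, and put
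$$Y_i=\psi(x_i^0,z_i,\tilde z_i)-E_\zeta\psi(x_i^0,\zeta).$$
Here $\zeta$ is a centred Gaussian pair whose covariance is the Gram matrix of $(\bar e,\tilde e)$ divided by $M$.

In $Y_i$ and $Y_j$, replace $\bar e$, $E_i\bar e$ and $E_j\bar e$ by the average of $\bar e$ over both columns, and do the same for $\tilde e$. By (7) and (12), the error vanishes on average over $i\ne j$. After this replacement, $Y_i$ and $Y_j$ are conditionally independent and centred. Hence $N^{-1}\sum_iY_i\to0$ in $L^2$.

*Step 3: limit points.* Take a limit point in distribution of the empirical laws of $(x_i^0,b_i,\bar x_i,\tilde b_i,\tilde x_i)$, jointly with $\sigma^2$, $\bar\kappa$ and the normalised inner products that occur below. By a diagonal argument, do this simultaneously for a sequence of values $r\to0$. Tightness follows from the second moment bounds. The required mixed moments converge because $\bar x$ and $\tilde x$ are bounded and the $(x_i^0)^2$ are uniformly integrable.

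The limit is a random object. In the rest of the proof, $E$ denotes integration with respect to the limiting empirical law.

Let $\kappa$, $\tau^2$ and $\nu^2$ be the limits of $\bar\kappa$, $\mathcal R(\bar x)$ and $|\bar e|^2/M$. Lemma 4 and (14) give $|\kappa|\ge\kappa_*$ and $\nu=|\kappa|\tau>0$. By Step 2 and (15), the limiting field is $b=\kappa X+\nu Z$.

By Lemma 6, the support of the limiting law of $(b_i,\bar x_i)$ is a monotone subset of the plane. Since $b$ has a density, the limiting coefficient equals $f(b)$ for a nondecreasing function $f$ with values in $[-L,L]$.

*Step 4: the equations of state.* By the definition of $\mathcal R$,
$$\tau^2=\sigma^2+\alpha^{-1}E(f(b)-X)^2.$$
Pass to the limit in the identity $|\bar e|^2=\bar e\cdot\Delta+\bar u\cdot A^\top\bar e$. Lemma 1 and the definition of $b$ give
$$\nu^2=\kappa\sigma^2+\frac1\alpha E\big[(X-f(b))(b-\kappa f(b))\big]=\kappa\tau^2-\frac\nu\alpha E[Zf(b)].$$
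Monotonicity gives $E[Zf(b)]\ge0$. Hence $\kappa>0$ and $\nu=\kappa\tau$.

Set $\eta(v)=f(\kappa v)$. The limit of $w_i$ is $W=b/\kappa=X+\tau Z$, and
$$\kappa=1-\frac{E[Z\eta(W)]}{\alpha\tau}.$$
This will give (1) once $\eta$ is shown to be absolutely continuous.

The second data set has the same description, with the same $\kappa$ and with quantities $\tilde\tau$, $\tilde\eta$, $\tilde Z$. The pair $(Z,\tilde Z)$ is jointly Gaussian and independent of $X$. Denote its correlation by $c$.

*Step 5: stability.* Put $F(X,Z)=\eta(X+\tau Z)-X$, and define $\tilde F$ in the same way. Apply Lemma 3 with $\Delta^1=\tilde\Delta+\sqrt t\xi'$, and average over $\xi'$. In the limit,
$$c\,\tau\tilde\tau=\sigma^2-r+\frac1\alpha E\big[F(X,Z)\tilde F(X,\tilde Z)\big].$$

Expand $F=\sum_{n\ge0}F_n(X)H_n(Z)$ in orthonormal Hermite polynomials, and set
$$Q(v)=\frac1{\tau^2}\Big(\sigma^2+\frac1\alpha\sum_{n\ge0}v^nEF_n(X)^2\Big),\qquad 0\le v\le1.$$
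This function is convex and nondecreasing, with $Q(1)=1$. Define $\tilde Q$ similarly. If $c\ge0$, the Cauchy–Schwarz inequality and $r>0$ imply
$$c<\sqrt{Q(c)\tilde Q(c)}.$$
Thus $c<1$, and at least one of $Q(c)$ and $\tilde Q(c)$ exceeds $c$. By convexity, that function is at least $v$ at every $v\in[0,c]$.

Now let $r\to0$. Step 1 shows that, in probability,
$$c\to1,\qquad \tilde\tau\to\tau,\qquad E\big(F(X,Z)-\tilde F(X,\tilde Z)\big)^2\to0.$$
As $c\to1$, we also have $E(F(X,Z)-F(X,\tilde Z))^2\to0$. Hence $\tilde F\to F$ in $L^2$, and $\tilde Q(v)\to Q(v)$ in probability for each $v$.

It follows that almost surely $Q(v)\ge v$ for all $v<1$. Therefore $Q'(1-)\le1$, which means
$$\sum_n n\,EF_n(X)^2\le\alpha\tau^2.$$
So $F(X,\cdot)$ lies in the Gaussian Sobolev space for almost every $X$. Being monotone, $\eta$ is then locally absolutely continuous, and the last inequality is exactly (2). Gaussian integration by parts completes (1). Every limit point thus lies in $\mathcal S(\kappa_*)$ almost surely.

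*Step 6: the full sequence.* Let $D_N(t)$ be the expectation of the distance in Theorem 1, truncated at one. We have shown that every subsequence has a further subsequence along which
$$\inf_{0<t\le1}\big(D_N(t)+t\big)\to0.$$
This infimum therefore tends to zero along the full sequence. Choose $t_N$ to attain it within $1/N$. ∎

### 5.5. Proof of Theorem 2

The variance decomposition gives
$$\langle\epsilon_x(x_\xi)\rangle=\epsilon_x(\bar x)+\frac{\langle|x_\xi-\bar x|^2\rangle}{2N}.$$
The estimator $x_\xi$ is the minimiser at noise variance $\sigma^2+t$. Exchanging $I+t$ for $I$, as in section 5.2, proves the first assertion.

Since $V_N$ is nondecreasing, it remains to prove $\liminf_NV_N(t_N)>0$ when there is no native stable state.

*Step 1: coordinatewise optimality.* Let $\mathcal T$ be the closed set of pairs $(x,g)\in[-L,L]\times\mathbb R$ such that
$$J(v)\ge J(x)+g(v-x)-(v-x)^2\quad\text{for all }|v|\le L.$$
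If $|a_i|^2\le2$, minimality in the $i$th coordinate gives $(x_{\xi,i},a_i\cdot e_\xi)\in\mathcal T$. With probability tending to one, this holds for all $i$.

Let $\psi$ be the squared distance to $\mathcal T$, truncated at one. Comparing $(\bar x,\bar e)$ with $(x_\xi,e_\xi)$, we obtain
$$\frac1N\sum_iE\,\psi(\bar x_i,a_i\cdot\bar e)\le C\big(V_N(t)+t\big)+o(1).$$

*Step 2: compactness.* The set $\mathcal S(\kappa_*)$ is compact. Indeed, $\kappa$ and $\tau$ range over compact subsets of $(0,\infty)$, and (2) bounds $\eta$ in $H^1$ on every bounded interval. Equations (1), with $E\eta'(W)$ written as $E[Z\eta(W)]/\tau$, are preserved by locally uniform limits. Inequality (2) is preserved by weak lower semicontinuity.

We have $a_i\cdot\bar e=\bar\kappa(w_i-\bar x_i)$ whenever $\bar\kappa\ne0$. Theorem 1 and Step 1 therefore give
$$C\liminf_NV_N(t_N)\ge\min_{\mathcal S(\kappa_*)}E\,\psi\big(\eta(W),\kappa(W-\eta(W))\big).$$

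*Step 3: the minimum is positive.* Suppose that it is zero, and take a state attaining it. Put $g(v)=\kappa(v-\eta(v))$. Since $W$ has full support and $\eta$ is continuous, $(\eta(v),g(v))\in\mathcal T$ for every $v$.

Apply the defining inequality of $\mathcal T$ in both directions, and sum along finer and finer partitions. The quadratic terms vanish because $\eta$ is continuous and monotone. Thus
$$J(\eta(v'))-J(\eta(v))=\int_v^{v'}g\,d\eta.$$
For the scalar objective $\mathcal E_v(x)=J(x)+\kappa(x-v)^2/2$, it follows that
$$\mathcal E_v(\eta(v'))-\mathcal E_v(\eta(v))=\kappa\int_v^{v'}(r-v)\,d\eta(r)\ge0.\tag{16}$$
So $\eta(v)$ minimises $\mathcal E_v$ over the range of $\eta$.

As $v\to\pm\infty$, we have $g(v)\to\pm\infty$. Since $J$ is bounded, membership in $\mathcal T$ forces $\eta(v)\to\pm L$. The range of $\eta$ therefore contains $(-L,L)$. The endpoints cannot have smaller objective, by the monotonicity of $J$.

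Hence (3) holds and the state is native, contrary to the hypothesis. ∎

## 6. Conclusion

In the Gaussian model with bounded coefficients and a noise variance drawn from an interval, the RS description of [1] survives RSB once the minimiser is averaged. For separable sparsity penalties, a suitable vanishing perturbation produces a stable RS state of an effective penalty. When the original penalty has no stable RS state, the part removed by averaging carries a strictly positive share of the error. For general penalties, the same average provides the correction (5) to generalised CV.

Several questions remain open. We have not computed the effective denoiser, although the picture in [15] suggests that it is determined by a Parisi equation at the smallest overlap. The sequence $t_N$ is not explicit. We have not proved the converse of Theorem 2, that the gain vanishes throughout the RS phase. Finally, the average is taken over global minimisers. The theorems do not cover averages of the local minima found by $\lambda$ annealing in [1], and they give no efficient algorithm in the RSB phase.

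## References

[1] Obuchi T and Sakata A 2019 Cross validation in sparse linear regression with piecewise continuous nonconvex penalties and its acceleration, arXiv:1902.10375

[2] Fan J and Li R 2001 Variable selection via nonconcave penalized likelihood and its oracle properties *J. Am. Stat. Assoc.* **96** 1348

[3] Zhang C-H 2010 Nearly unbiased variable selection under minimax concave penalty *Ann. Stat.* **38** 894

[4] de Almeida J R L and Thouless D J 1978 Stability of the Sherrington–Kirkpatrick solution of a spin glass model *J. Phys. A* **11** 983

[5] Vilucchio M, Dandi Y, Pirio Rossignol M, Gerbelot C and Krzakala F 2025 Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula, arXiv:2502.20003

[6] Liu S X, Adhikari T and Pandit P 2026 Precise asymptotics of non-convex M-estimators, arXiv:2611.30798

[7] Bellec P C 2023 Out-of-sample error estimation for M-estimators with convex penalty *Inf. Inference* **12** 2782

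[8] Bellec P C 2026 Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: general convex penalties, arXiv:2611.21877

[9] Bellec P C and Zhang C-H 2023 Debiasing convex regularized estimators and interval estimation in linear models *Ann. Stat.* **51** 391

[10] Breiman L 1996 Heuristics of instability and stabilization in model selection *Ann. Stat.* **24** 2350

[11] Breiman L 2000 Randomizing outputs to increase prediction accuracy *Mach. Learn.* **40** 229

[12] Soloff J A, Barber R F and Willett R 2023 Bagging provides assumption-free stability, arXiv:2301.12600; Barber R F and Samworth R J 2026 Algorithmic stability via ensembling, arXiv:2609.10428

[13] Koriyama T, Patil P, Du J-H, Tan K and Bellec P C 2024 Precise asymptotics of bagging regularized M-estimators, arXiv:2409.15252

[14] Bellec P C, Du J-H, Koriyama T, Patil P and Tan K 2025 Corrected generalized cross-validation for finite ensembles of penalized estimators *J. R. Stat. Soc. B* **87**

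[15] Chen W-K, Panchenko D and Subag E 2023 Generalized TAP free energy *Commun. Pure Appl. Math.* **76**

[16] Chatterjee S 2014 *Superconcentration and Related Topics* (Springer)

[17] Bolthausen E 2014 An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model *Commun. Math. Phys.* **325** 333

[18] Breiman L 1992 The little bootstrap and other methods for dimensionality selection in regression *J. Am. Stat. Assoc.* **87** 738; Tibshirani R J 2014 Degrees of freedom and model search, arXiv:1402.1920

[19] Bellec P C and Zhang C-H 2021 Second-order Stein: SURE for SURE and other applications in high-dimensional inference *Ann. Stat.* **49** 1864
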